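# Optimal Rates for a Common Treatment Effect in the Multivariate Regression Discontinuity Model with Unknown Design Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Porter (2003) showed that the jump in a scalar regression discontinuity model of smoothness $p$ has optimal convergence rate $n^{-p/(2p+1)}$. This paper derives the rate for a $d$-dimensional score, for every $d$ and every Hölder order $p>0$. The frontier is known and flat, the jump is constant along it, and the density of the score is known only to lie between two positive constants. The scalar rate is uniformly attainable if and only if $p\ge(d-1)/2$. Below this threshold the optimal rate is $n^{-2p/(2p+d+1)}$ when $p\le1$. When $1<p<(d-1)/2$ it is $n^{-\beta}e^{-\kappa\sqrt{\log n}}$ up to a power of $\log n$, where $\beta=\{(d+1)p+d-1\}/\{d(d+3)\}$. The constant $\kappa$ is explicit and depends on the ratio of the density bounds. The rates are the same whether or not derivatives are continuous across the frontier.

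Keywords: Regression Discontinuity Design, Multivariate Score, Minimax Rate, Matching

JEL Classification: C13, C14

## 1 Introduction

In a regression discontinuity (RD) design, treatment begins when an observed score crosses a known threshold. The jump in the mean outcome there identifies a causal effect (Hahn, Todd, and Van der Klaauw 2001). The score is often a vector, as when houses are compared across a school attendance boundary (Black 1999) or eligibility depends on several criteria. The threshold is then a frontier.

For a scalar score and a regression function of smoothness $p$, Porter (2003, Theorem 5) proved that the optimal rate for the jump is $n^{-p/(2p+1)}$, with or without continuity of derivatives at the threshold. He also proposed a multivariate model in which the jump is constant along the frontier, but did not state its optimal rate.[^1] A frontier has codimension one, so one might expect the scalar rate in every dimension. This is correct if the density of the score is known.

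This paper treats the case in which the density is known only to lie in an interval $[a,b]$. Put

$$\tau=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad \beta=\frac{(d+1)p+d-1}{d(d+3)},\qquad \kappa=\frac{d+1}{d(d+3)}\sqrt{\frac{8\tau(p-1)(d-1-2p)}{d+3}} ,$$

where $\kappa$ is needed only for $1<p<(d-1)/2$. For a flat frontier, a constant jump and a Hölder ball of order $p$, the optimal rate is

$$r_n=\begin{cases}n^{-p/(2p+1)}, & p\ge (d-1)/2,\\ n^{-2p/(2p+d+1)}, & p<(d-1)/2,\ p\le1,\\ n^{-\beta}e^{-\kappa\sqrt{\log n}}, & 1<p<(d-1)/2.\end{cases}\tag{1}$$

The first two lines are exact up to constants, and the third up to a power of $\log n$. The case $d=1$ is Porter's theorem for Hölder balls. The main contribution is the second and third lines.

The threshold has a simple source. The scalar rate calls for a bandwidth $h=n^{-1/(2p+1)}$. When $p<(d-1)/2$, most cubes of side $h$ contain no observation, so local least squares is unavailable. The best estimators then rely on the rare pairs of observations that nearly coincide but lie on opposite sides of the frontier.

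Several papers have built on Porter's result. Sun (2005) treats Hölder classes and unknown smoothness for a scalar score. Armstrong and Kolesár (2018) and Imbens and Wager (2019) construct procedures that are optimal conditionally on the observed scores. For integrals over a hypersurface, Chen and Gao (2026) prove the lower bound $n^{-p/(2p+1)}$ and attain it by sieve methods under further conditions. Cattaneo, Titiunik, and Yu (2026) obtain the scalar variance rate for weighted average effects along a frontier, using windows that contain many observations. Every such average equals the common jump in our model, so (1) shows that it cannot be estimated uniformly at the scalar rate when $p<(d-1)/2$.

The closest methods come from variance estimation. Robins, Li, Tchetgen Tchetgen, and van der Vaart (2008) use close pairs. Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins, and Wang (2026) correct a close pair by a polynomial fitted at a coarser scale. Aronow and Lopatto also prove a lower bound within a factor $e^{-C\sqrt{\log n}}$ of their upper bound, for an unspecified $C$. Hou and Li (2026) find the minimax exponent for conditional treatment effects under overlap and a rough design. Our lower bound follows Aronow and Lopatto in writing interpolants as mixtures of products and absorbing signed corrections into a prior for the density. Their moment matching in a Poisson experiment is used for $p\le1$ as well.

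Three further steps are needed here. The interpolants must fail only about as often as a close pair straddles the frontier, which is much rarer than a close pair. Overlapping local perturbations must each use the whole range $[a,b]$. Finally, the estimator must gain the same factor $e^{-\kappa\sqrt{\log n}}$ that the lower bound loses.

Section 2 describes the model and Section 3 the estimators. Section 4 gives the optimal rates. Section 5 discusses extensions and Section 6 concludes. Proofs are in Appendix A and supporting lemmas in Appendix B.

[^1]: Porter's footnote 12 refers to multivariate results in an earlier draft, which we have not seen.

## 2 Regression Discontinuity Models

The score $x=(x^{(1)},\dots,x^{(d)})$ takes values in $\mathcal X=[0,1]^{d-1}\times[-\frac12,\frac12]$. Treatment is $D(x)=\mathbf 1\{x^{(d)}\ge0\}$ and the frontier is $\mathcal B=[0,1]^{d-1}\times\{0\}$. Let $\mu_0$ and $\mu_1$ be the conditional means of the two potential outcomes. The observed outcome is

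$$y=\theta(x)+\varepsilon,\qquad \theta=(1-D)\mu_0+D\mu_1,\qquad E(\varepsilon|x)=0 .$$

For $g$ on $\mathbb R^d$, let $\|g\|_{(p)}$ be the Hölder norm of order $p$. It is the largest of the supremum norms of the derivatives of order at most $\lceil p\rceil-1$ and the Hölder constants, with exponent $p-\lceil p\rceil+1$, of the derivatives of that top order. Fix $L>0$ and define

$$\bar\Theta=\{\theta:\ \|\mu_0\|_{(p)},\|\mu_1\|_{(p)}\le L,\ \ \mu_1-\mu_0\text{ is constant on }\mathcal B\}.$$

The constant is the treatment effect $\alpha=\alpha(\theta)$. Let $\Theta\subset\bar\Theta$ be the subclass in which $\mu_1-\mu_0$ is constant on all of $\mathcal X$, so that $\theta=\mu_0+\alpha D$. These are the multivariate forms of Porter's two classes, with a bound on the norm. In $\bar\Theta$ derivatives may jump at the frontier, and in $\Theta$ they may not.

## 3 Semiparametric Estimators

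### 3.1 Assumptions

Fix $0<a<1<b$ and $\sigma>0$.

**Assumption 1** *The pairs $(y_i,x_i)$, $i\le n$, are i.i.d., and $x$ has a density $f$ on $\mathcal X$ with $a\le f\le b$.*

**Assumption 2** *$\theta\in\bar\Theta$ and $E(\varepsilon^2|x)\le\sigma^2$.*

Estimators may depend on $(p,L,a,b)$, but not on $f$ or on the error distribution. Constants $c$ and $C$ depend only on $(d,p,L,a,b,\sigma)$.

Both estimators use two disjoint subsamples whose sizes are independent Poisson variables with mean $n_1=n/4$. If the sizes total more than $n$, the estimate is set to zero. Averaging over this randomization gives a nonrandomized estimator with no larger mean squared error.

### 3.2 Local Polynomial Estimation

Local least squares inverts a sample Gram matrix, which is singular in a sparse box. We instead approximate the population fit by a polynomial in population moments and estimate that polynomial without bias. This device goes back to Lepski, Nemirovski, and Spokoiny (1999). Robins et al. (2008) use higher-order U-statistics in a related way to handle an unknown density.

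Consider the treated side. At level $j\ge0$, put $h_j=2^{-j}$ and split $\mathcal B$ into dyadic cubes $I$ of side $h_j$. Let $Q$ be the box of height $h_j/2$ with base $I$. Let $Z_Q$ be a basis of the polynomials of degree less than $p$, orthonormal for the uniform distribution on $Q$ and obtained by rescaling a fixed basis. Define

$$G_Q=|Q|^{-1}E[\mathbf 1_QZ_QZ_Q^\top],\qquad g_Q=|Q|^{-1}E[\mathbf 1_QZ_Qy].$$

Let $Q'\supset Q$ be the parent box, and define $T_Q$ by $Z_{Q'}^\top=Z_Q^\top T_Q$. At level zero take $Q'=Q$ and $T_Q=0$. The change in the population fit from parent to child has coefficients

$$\Delta_Q=G_Q^{-1}g_Q-T_QG_{Q'}^{-1}g_{Q'} .$$

Let $\Gamma=\mathrm{diag}(G_Q,G_{Q'})$, of order $m_0$, and put $W=\{(a+b)I-2\Gamma\}/(b-a)$ and $\rho=e^{-\tau}$. Define $U_l$ by $\det(I-2zW+z^2I)^{-1}=\sum_{l\ge0}U_lz^l$, and set

$$\Delta_{Q,k}=\Big(\frac{4\rho}{b-a}\Big)^{m_0}(\det\Gamma)\,\Delta_Q\sum_{0\le l\le k-m_0}\rho^lU_l .\tag{2}$$

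By the adjugate formula, $\Delta_{Q,k}$ is a polynomial of degree at most $k$ in $\vartheta=(G_Q,G_{Q'},g_Q,g_{Q'})$. Write $\vartheta=E\zeta(y,x)$, where $\zeta$ collects the integrands above. Form $\hat\Delta_{Q,k}$ by replacing each monomial $\vartheta_{r_1}\cdots\vartheta_{r_l}$ with

$$n_1^{-l}\sum\zeta_{r_1}(y_{i_1},x_{i_1})\cdots\zeta_{r_l}(y_{i_l},x_{i_l}),$$

summing over distinct indices in the first subsample.

Given a last level $J$ and degrees $k_0,\dots,k_J$, define on each level-$J$ box

$$\hat\mu_1=\sum_{j=0}^JZ_{Q_j}^\top\hat\Delta_{Q_j,k_j},$$

where $Q_j$ is the level-$j$ box containing it. Define $\hat\mu_0$ symmetrically, and let $\tilde\alpha$ be the average of $\hat\mu_1-\hat\mu_0$ over $\mathcal B$.

**Theorem 1** *Suppose Assumptions 1 and 2 hold and $p\ge(d-1)/2$. Choose $J$ with $1\le h_Jn^{1/(2p+1)}<2$, and let $k_j=(J-j+1)\lceil(p+1)/\tau\rceil$. Then $E(\tilde\alpha-\alpha)^2\le Cn^{-2p/(2p+1)}$.*

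PROOF: see Appendix A. □

### 3.3 Matched-Pair Estimation

Let $\delta=h_J$. Call a level-$J$ base $I$ *matched* if the boxes on both sides of it contain observations from the second subsample. For each matched base, pick one observation at random from each side, $(y_I^1,x_I^1)$ and $(y_I^0,x_I^0)$. Let $\bar x_I$ be the center of $I$ and $N$ the number of matched bases. Define

$$\hat\alpha=\frac1N\sum_{I\text{ matched}}\Big[y_I^1-\{\hat\mu_1(x_I^1)-\hat\mu_1(\bar x_I)\}-y_I^0+\{\hat\mu_0(x_I^0)-\hat\mu_0(\bar x_I)\}\Big],\tag{3}$$

truncated to $[-2L,2L]$, with $\hat\alpha=0$ if $N=0$. This is matching across a frontier, as in Keele, Titiunik, and Zubizarreta (2015), with a bias correction in the manner of Abadie and Imbens (2011).

For $1<p<(d-1)/2$, the tuning is as follows. Put

$$\kappa_0=\sqrt{8\tau(p-1)/d},\qquad u_0=\frac{d-1-2p}{d(d+3)}\log n,\qquad u=u_0-\frac{2\kappa_0}{d+3}\sqrt{u_0}+O(1),$$

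with the bounded term chosen so that $\delta=n^{-1/d}e^{-u}$ is a power of two. Since $\sqrt u=\sqrt{u_0}+O(1)$, substitution gives

$$(n^2\delta^{d+1})^{-1/2}\asymp\delta\,n^{-(p-1)/d}e^{-\kappa_0\sqrt u}\asymp r_n.\tag{4}$$

With $t_j=\log\{(\log n)^2/(nh_j^d)\}$ and $\bar k=\lceil(\log n)/\tau\rceil$, take

$$k_j=\bar k\ \text{ if }t_j\le0,\qquad k_j=\min\{\bar k,(\lfloor2u/t_j\rfloor-1)_+\}\ \text{ if }t_j>0.$$

**Theorem 2** *Suppose Assumptions 1 and 2 hold, $p<(d-1)/2$, and $n$ is large.*

*(a) If $p\le1$, $\delta\asymp n^{-2/(2p+d+1)}$, and $\hat\mu_0,\hat\mu_1$ are replaced by zero in (3), then $E(\hat\alpha-\alpha)^2\le Cr_n^2$.*

*(b) If $p>1$ and the tuning above is used, then $E(\hat\alpha-\alpha)^2\le r_n^2(\log n)^C$.*

PROOF: see Appendix A. □

Level $j$ enters (3) only through a difference over a distance $\delta$, which damps its noise by the factor $\delta/h_j$. The correction can therefore use boxes smaller than the typical spacing $n^{-1/d}$ of the data. Those boxes produce the factor $e^{-\kappa\sqrt{\log n}}$.

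## 4 Optimal Rates of Convergence

We use the criterion of Stone (1980), as Porter does, but allow sequences that are not powers of $n$. Call $\epsilon_n$ a *lower rate* if, for every sequence of estimators $\check\alpha_n$,

$$\liminf_{n\to\infty}\ \sup P\big(|\check\alpha_n-\alpha(\theta)|>c\,\epsilon_n\big)\tag{5}$$

is positive for every $c>0$ and tends to one as $c\downarrow0$. Call $\epsilon_n$ *attainable* if, for some estimators, the corresponding upper limit tends to zero as $c\to\infty$. A sequence with both properties is *optimal*.

The supremum runs over $\theta$ and over all densities and error distributions allowed by Assumptions 1 and 2. Porter's supremum holds the density fixed. The distinction does not affect the rate when $d=1$, but it does when $p<(d-1)/2$.

**Theorem 3** *Suppose Assumptions 1 and 2 hold, and let $\theta$ range over either $\Theta$ or $\bar\Theta$.*

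*(a) If $p\ge(d-1)/2$, then $n^{-p/(2p+1)}$ is optimal.*

*(b) If $p<(d-1)/2$ and $p\le1$, then $n^{-2p/(2p+d+1)}$ is optimal.*

*(c) If $1<p<(d-1)/2$, there is a constant $C$ such that $n^{-\beta}e^{-\kappa\sqrt{\log n}}(\log n)^{-C}$ is a lower rate and $n^{-\beta}e^{-\kappa\sqrt{\log n}}(\log n)^{C}$ is attainable.*

*The same bounds hold, up to constants, for the minimax root mean squared error. The lower bounds remain true if $\varepsilon$ is known to be $N(0,\sigma^2)$ and independent of $x$.*

PROOF: see Appendix A. □

In (b) and (c) the exponent is strictly smaller than $p/(2p+1)$, so the threshold $(d-1)/2$ is sharp. For example, $p=2$ and $d=6$ give $\beta=19/54$, compared with $2/5$ for a scalar score. In (c) no power of $n$ is optimal: the rate $n^{-\beta}$ can be beaten by more than any power of $\log n$, yet no larger exponent is attainable.

The lower bound in (c) rests on the following idea. A smooth function can reproduce the values of $D$ at a few points, unless two of them are very close and on opposite sides. The regression function cannot depend on the sample, but under a prior it can be correlated with $f$. Its posterior mean given the scores can then imitate such an interpolant and conceal the jump. The price is an extrapolation of polynomials from $[a,b]$ to zero, which costs $e^\tau$ per degree. This is dual to the gain of $e^{-\tau}$ per degree in (2). Wu and Yang (2019) use the same Chebyshev duality to estimate support size.

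## 5 Extensions

If $f$ is known, then $G_Q$ is known. Use the single level with $h\asymp n^{-1/(2p+1)}$, replace $g_Q$ by its sample mean, and average $Z_Q^\top G_Q^{-1}\hat g_Q$ over $\mathcal B$ on each side. The bias is $O(h^p)$ by Lemma B1. The estimator is an average of i.i.d. terms bounded by $Ch^{-1}|y|\mathbf 1\{|x^{(d)}|\le h\}$, so its variance is $O(1/(nh))$. The scalar rate is thus attained for all $p$ and $d$, and the slower rates in Theorem 3 are due to the unknown density.

Smoothness of $f$ without a bound on its derivatives does not help. For fixed $n$, the probabilities in (5) are continuous in $f$ in $L^1$. Periodic convolution approximates any admissible $f$ by smooth densities with the same bounds.

Theorem 3 also covers a known curved frontier $x^{(d)}=\gamma(x^{(1)},\dots,x^{(d-1)})$, where $\gamma$ has bounded derivatives of all orders and the support is the correspondingly sheared box. Subtracting $\gamma$ from the last coordinate preserves volume, and hence $a$ and $b$. It changes Hölder norms by bounded factors, and the rates do not depend on $L$.

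## 6 Conclusion

With a constant jump and a density known only up to bounds, Porter's rate extends to $d$ dimensions exactly when $p\ge(d-1)/2$. Below that threshold, matched pairs are optimal for $p\le1$, and corrected matched pairs are optimal up to logarithms for $p>1$. The power of $\log n$ in the last case is not determined here. The estimators also require $p$, $L$ and the density bounds, and we make no claim about their performance at practical sample sizes.

## A Proofs

Throughout, $n$ is large and $\Lambda$ denotes a fixed power of $\log n$ that may change from line to line. For a signed measure, $\|\cdot\|$ is total mass in absolute value. For probability measures, TV is the largest difference over events.

We use three facts about $\|\cdot\|_{(p)}$. It is submultiplicative up to a constant. Replacing $g$ by $g(\cdot/h)$, $h\le1$, multiplies it by at most $h^{-p}$. A sum of functions whose supports overlap at most $j$ times has norm at most $2j$ times the largest norm.

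For the upper bounds, we may treat the two subsamples as independent Poisson processes. Their sizes total more than $n$ with probability at most $e^{-cn}$, and the error on that event is at most $2L$. Write $\lambda_j=nh_j^d$, and let $V_j$ be the variance bound of Lemma B1 at degree $k_j$.

**PROOF OF THEOREM 1:** Put $i=J-j$. The increments $Z_{Q_j}^\top\Delta_{Q_j}$ sum to the level-$J$ population fit. By Lemma B1, the bias is at most

$$Ch_J^p+C\sum_{i\ge0}(2^ih_J)^p(i+1)^{2m_0}e^{-(p+1)(i+1)}\le Ch_J^p .$$

Since $2p+1\ge d$, we have $\lambda_j\ge2^{di}$, while $k_j\le C(i+1)$. Hence $Ck_j/\lambda_j\le1/2$ except for boundedly many $i$, and for those $i$ the degree is bounded. In both cases $V_j\le C/\lambda_j$.

Level $j$ contributes $h_j^{1-d}$ terms, each with weight $O(h_j^{d-1})$. Terms with different parents are independent. The variance of the level is therefore at most $Ch_j^{d-1}V_j\le C/(nh_j)$. The standard deviations sum to at most $C(nh_J)^{-1/2}$. □

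**PROOF OF THEOREM 2:** Put $\bar N=n^2\delta^{d+1}$. Since $n\delta^d\le C$, bases are matched independently with probabilities of order $(n\delta^d)^2$. Thus $EN\asymp\bar N$, and Chebyshev's inequality gives $P(N<EN/2)\le C/\bar N$. By truncation, this event contributes at most $C/\bar N$ to the risk. On its complement, the average of the errors $\varepsilon$ in (3) has second moment at most $C/\bar N$.

In (a) the remaining error is at most $C\delta^p$, and $\delta^{2p}+1/\bar N\asymp r_n^2$.

In (b), consider the treated side; the other is identical. Lemma B1 gives, on each level-$J$ box,

$$\mu_1-\hat\mu_1=O(\delta^p)+\sum_jZ_{Q_j}^\top(\Delta_{Q_j}-\Delta_{Q_j,k_j})+\sum_jZ_{Q_j}^\top(\Delta_{Q_j,k_j}-\hat\Delta_{Q_j,k_j}).$$

Also $|Z_{Q_j}(x_I^1)-Z_{Q_j}(\bar x_I)|\le C\delta/h_j$. There are $O(\log n)$ levels, so it suffices to bound each one.

*Bias.* We have $\delta^p=\delta n^{-(p-1)/d}e^{-(p-1)u}\le Cr_n$ by (4). Level $j$ contributes at most $\Lambda\delta h_j^{p-1}e^{-\tau k_j}$. If $k_j=\bar k$, this is at most $\Lambda/n$. Otherwise $t_j>0$ and $k_j\ge2u/t_j-2$, so the contribution is at most

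$$\Lambda\delta n^{-(p-1)/d}\exp\Big\{-\frac{(p-1)t_j}{d}-\frac{2\tau u}{t_j}\Big\}\le\Lambda\delta n^{-(p-1)/d}e^{-\kappa_0\sqrt u}\le\Lambda r_n .$$

*Variance.* Let $N_Q$ count the matched bases under a level-$j$ box $Q$. Then $EN_Q\le C\bar Nh_j^{d-1}$ and $EN_Q^2\le EN_Q+(EN_Q)^2$. Condition on the second subsample and use independence across parents. On $\{N\ge EN/2\}$, the centered level-$j$ term has second moment at most

$$C\bar N^{-2}(\delta/h_j)^2V_j\sum_QEN_Q^2\le C(\delta/h_j)^2V_j\,(\bar N^{-1}+h_j^{d-1}).\tag{6}$$

Note that $n^{-(d-1)/d}\le1/\bar N$, and that $Cl/\lambda_j\le e^{t_j}/4$ for $l\le\bar k$.

If $t_j\le0$, then $V_j\le C/\lambda_j\le C$ and $V_jh_j^{d-1}\le C/(nh_j)\le C/\bar N$.

If $t_j>0$, then $V_j\le e^{2u-t_j}$ by the choice of $k_j$, and $(\delta/h_j)^2=e^{-2u}\lambda_j^{-2/d}\le e^{-2u+t_j}$. Moreover $h_j^{d-1}\le\Lambda/\bar N$.

In both cases (6) is at most $\Lambda/\bar N\le\Lambda r_n^2$. □

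**PROOF OF THEOREM 3:** Attainability follows from Theorems 1 and 2 and Markov's inequality. Since $\Theta\subset\bar\Theta$, it remains to prove the lower rates over $\Theta$ with Gaussian errors. They imply the lower bounds on mean squared error.

Fix a smooth $\varphi\ge0$ with compact support in $(-1,1)$ and $\sum_{j\in\mathbb Z}\varphi(\cdot-j)=1$. Then $\varphi=1$ near zero. Put $\phi(x)=\prod_i\varphi(x^{(i)})$.

Given $h$, the *cells* are the open cubes $Q_\xi=\xi+h(-1,1)^d$, with $\xi\in h\mathbb Z^{d-1}\times\{0\}$, that meet $\mathcal X$. There are at most $Ch^{1-d}$ cells. Let $\mathcal W$ be their union and $\phi_\xi=\phi((\cdot-\xi)/h)$. On $\mathcal X$ we have $\sum_\xi\phi_\xi=\varphi(x^{(d)}/h)$, and $\{\varphi(x^{(d)}/h)-1\}D$ is smooth. Therefore

$$\theta=g+\alpha D\sum_\xi\phi_\xi\ \text{ lies in }\Theta\text{ and has jump }\alpha\quad\text{if }\ \|g\|_{(p)}+C|\alpha|h^{-p}\le L.\tag{7}$$

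Let $\mathbb P_{f,\theta}$ be the law of a Poisson process of scores on $\mathcal W$ with intensity $nf$, with independent $N(\theta(x),\sigma^2)$ outcomes. In each case we construct priors $\pi_s$, $0\le s\le1$, with jump $s\alpha_n$. We then bound the distance between the mixtures $\mathbb Q_s=\int\mathbb P_{f,\theta}\,d\pi_s$ and apply Lemma B2. We use the Bretagnolle–Huber inequality $\mathrm{TV}\le(1-e^{-\mathrm{KL}})^{1/2}$ (Tsybakov 2009, Chapter 2).

***Part (a).*** Fix $M>0$. Take $h=Mn^{-1/(2p+1)}$, $f=1$, $\alpha_n=ch^p$ and $\theta=s\alpha_nD\sum_\xi\phi_\xi$. The Kullback–Leibler divergence from $s=0$ is at most $Cnh^{2p+1}=CM^{2p+1}$. Lemma B2(i) with $M$ large shows that (5) is positive for every $c$. Lemma B2(ii) with $M$ small and $m$ large shows that it tends to one as $c\downarrow0$. This is the argument of Stone and Porter.

***Part (b).*** Take $h=Mn^{-2/(2p+d+1)}$ and $\epsilon=ch^p$. Fix an integer $q$ with $n\epsilon^{q+1}\to0$. Let $\mathsf G$ be the Gauss–Hermite distribution on $q+1$ points, which has standard normal moments through order $q$.

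For small $\eta$, a Vandermonde system defines weights $\omega(v)$ on these points such that $v+\eta$ has standard normal moments of orders $0,\dots,q$ under $\omega\,d\mathsf G$. As $\eta\to0$, $\omega\to1$. Fix $\eta>0$ so small that any product of at most $2^{d-1}$ values of $\omega$ lies in $[a,b]$. Define

$$f_v(x)=\prod_{\xi:\,x\in Q_\xi}\omega(v_\xi)^{D(x)},\qquad\theta_s=\epsilon\sum_\xi\phi_\xi\big\{s(v_\xi+\eta D)+\sqrt{1-s^2}\,v'_\xi\big\}.$$

Draw $v=(v_\xi)$ with density proportional to $\exp(n\int_{\mathcal W}f_v)$ with respect to the product of $\mathsf G$. Draw the $v'_\xi$ independently from $\mathsf G$. By (7), $\theta_s\in\Theta$, with jump $s\alpha_n$ for $\alpha_n=\epsilon\eta$.

The law of the scores does not depend on $s$. The exponential in the prior cancels the one in the Poisson likelihood. Given the scores, the $v_\xi$ are therefore independent, with laws proportional to $\omega^{N_\xi}d\mathsf G$, where $N_\xi$ counts the treated scores in $Q_\xi$.

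Call a score *isolated* if it shares no cell with another score. Given the scores, the outcomes at isolated scores are independent of each other and of the rest. At an isolated $x$, each brace in $\theta_s(x)$ has standard normal moments through order $q$. So the first $q$ moments of $\theta_s(x)$ do not depend on $s$. Recall the Hermite expansion: for $Z\sim N(0,1)$,

$$e^{wZ-w^2/2}=\sum_{l\ge0}\frac{w^l}{l!}H_l(Z),\qquad E[H_l(Z)H_{l'}(Z)]=l!\,\mathbf 1\{l=l'\}.\tag{8}$$

It shows that the conditional law of that outcome is within $C\epsilon^{q+1}$ in TV of its law at $s=0$. Giving all isolated outcomes their $s=0$ laws thus changes $\mathbb Q_s$ by at most $Cn\epsilon^{q+1}=o(1)$.

The expected number of other scores is at most $Ch^{1-d}(nh^d)^2$, because $f_v\le b$. By convexity, the modified law has divergence from $\mathbb Q_0$ at most $C\epsilon^2n^2h^{d+1}\le CM^{2p+d+1}$. Conclude as in part (a).

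***Part (c).*** *Step 1: parameters.* Take $u$ and $\delta$ from Section 3.3 and put $t=\{2\tau ud/(p-1)\}^{1/2}$. With $c_0$ from Lemma B5, define $h$, $B$ and $\epsilon$ by

$$\lambda=nh^d=c_0e^{-t},\qquad B=h/\delta,\qquad\epsilon=ch^p/\log n .$$

Then $n^c\le B\le e^u\le n$. Let $\nu$ be the measure in Lemma B5. Since $(p-1)t/d+2\tau u/t=\kappa_0\sqrt u$, (4) gives

$$\frac{\epsilon}{\|\nu\|}\ge\frac{\delta h^{p-1}e^{-2\tau u/t}}{\Lambda}\ge\frac{r_n}\Lambda,\qquad h^{1-d}\lambda^2B^{-(d+1)}=n^2\delta^{d+1}\le Cr_n^{-2}.\tag{9}$$

Put $\alpha_n=r_n(\log n)^{-C_2}$, where $C_2$ is a large constant. Then $\alpha_n\|\nu\|/\epsilon\to0$ and $\alpha_nh^{-p}\to0$.

*Step 2: local moves.* A *state* is a pair $(f,g)$ with $a\le f\le b$. Write $\mathbb P_{f,g,s}$ for the Poisson law with $\theta=g+s\alpha_nD\sum_\xi\phi_\xi$. Fix a finite signed measure $\mathfrak d_0$ on $[-1,1]$ with $\int\gamma^ld\mathfrak d_0=\mathbf 1\{l=1\}$ for $0\le l\le d$.

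A *mark* is a quadruple $(v,\psi,V,\gamma)$. Let $\mathsf m$ be the probability measure on marks proportional to $|\nu\otimes\mathfrak d_0|$. The *move* at cell $\xi$ changes the state only on $Q_\xi$, to

$$f'=v+f\psi,\qquad g'=g+\epsilon\gamma\phi_\xi V,$$

where $\psi$ and $V$ are evaluated at $(x-\xi)/h$. Its signed *weight* is

$$w=-\frac{\alpha_n}{\epsilon}\exp\Big\{n\int_{Q_\xi}(f'-f)\Big\}\frac{d(\nu\otimes\mathfrak d_0)}{d\mathsf m}.$$

Uniformly in the state, $|w|\le C\alpha_n\|\nu\|/\epsilon=o(1)$. Also $\int w\,d\mathsf m=0$, because $\int d\mathfrak d_0=0$.

Let $e_i=\{y_i-\theta(x_i)\}/\sigma$, and define

$$S_\xi=\frac{\alpha_n}\sigma\sum_i\phi_\xi(x_i)D(x_i)e_i+\int w\,\frac{d\mathbb P_{f',g',s}}{d\mathbb P_{f,g,s}}\,d\mathsf m .$$

The first terms, summed over $\xi$, form the derivative of the log likelihood in $s$. In the second term, the exponential in $w$ cancels the one in the Poisson likelihood ratio. Expand the Gaussian part of that ratio in $\gamma$ by (8). Among the orders $0,\dots,d$, integration against $\mathfrak d_0$ keeps only order one. With $M_{\mathbf x}$ from Lemma B5, rescaled to $Q_\xi$, we obtain

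$$S_\xi=\frac{\alpha_n}{\sigma}\sum_{x_i\in Q_\xi}\phi_\xi(x_i)\{D(x_i)-M_{\mathbf x}(x_i)\}e_i+\text{remainder}.$$

Given $k$ scores in $Q_\xi$, the remainder has mean zero and second moment at most

$$C(b/a)^{2k}\sum_{l>d}\frac{(k\epsilon^2/\sigma^2)^l}{l!}\le C^{k+1}\epsilon^{2d+2}.$$

Thus, under $\mathbb P_{f,g,s}$, we have $ES_\xi=0$ and $ES_\xi^2\le\Lambda\alpha_n^2\lambda^2B^{-(d+1)}+C\epsilon^{2d+2}$. Variables from disjoint cells are independent, and each cell overlaps at most $m_1=3^{d-1}$ cells, itself included. By (9), uniformly in the state and in $s$,

$$E\Big(\sum_\xi S_\xi\Big)^2\le\Lambda\alpha_n^2r_n^{-2}+Ch^{1-d}\epsilon^{2d+2}=o(1).\tag{10}$$

*Step 3: the priors.* We seek probability measures whose derivative in $s$ is given by these signed moves. Moves in overlapping cells do not commute, so we record their order with heaps (Cartier and Foata 1969; Viennot 1986).

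A *heap* is a finite word in the cells, where two words are identified if they differ by exchanges of adjacent disjoint cells. Its letters are partially ordered by the transitive closure of "occurs earlier and overlaps". A *marked heap* $H$ gives each letter a mark. Applying its moves to the state $(1,0)$, in any compatible order, gives the same state $(f_H,g_H)$. The weight $w_l$ of a letter $l$ depends only on $l$ and the letters below it.

Sort the letters into layers by the length of the longest chain ending at each. The layers determine the heap, and every letter above the bottom layer overlaps a letter in the preceding layer. The heap is therefore determined by its bottom layer and, for each letter, the set of overlapping cells that occur in the next layer. So at most $2^{m_1j}$ heaps have $j$ letters and a given bottom layer.

Put $z_0=2^{-m_1-2}$, so that $\sum_H(3z_0)^{|H|}<\infty$ over unmarked heaps. Let $\pi_0$ draw a heap with probability proportional to $z_0^{|H|}$, and then draw its marks independently from $\mathsf m$.

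If a heap contains the cell $\xi$, split it into the letters at or above the first $\xi$ and the remaining letters. The two parts determine the heap, and the first has bottom layer $\{\xi\}$. Hence

$$\pi_0(\xi\text{ occurs at least }j\text{ times})\le\sum_{i\ge j}(2^{m_1}z_0)^i\le2\cdot4^{-j}.\tag{11}$$

Call a set $A$ of letters an *upper set* if it contains every letter above one of its members. Let $e(A)$ count the orderings of $A$ compatible with the partial order. Define

$$d\pi_s=Z_s\,d\pi_0,\qquad Z_s(H)=\sum_{A\text{ upper set}}\frac{e(A)}{|A|!}\prod_{l\in A}\frac{s\,w_l}{z_0}.\tag{12}$$

To see that $Z_s>0$, join two letters when one lies immediately above the other. Such letters overlap, and letters at the same cell form a chain, so this graph has degree at most $2m_1$. A set is an upper set exactly when its connected components are. In that case different components are incomparable. Since $e(A)/|A|!$ is the probability that a uniformly random ordering is compatible, it factors over components. Lemma B6 applies, because $\sup|w|/z_0\to0$.

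Next, $e(A)=\sum e(A\setminus l)$, summed over the maximal letters $l$ of $A$. Differentiating (12) gives

$$\partial_sZ_s(H)=\sum_{l\text{ maximal in }H}\frac{w_l}{z_0}\,Z_s(H\setminus l).$$

A heap with a chosen maximal letter is the same as a smaller heap with one move appended. Appending the move multiplies the $\pi_0$-weight by $z_0\,d\mathsf m$. So for bounded $F$,

$$\frac d{ds}\int F\,d\pi_s=\int\sum_\xi\int w\,F(H\text{ followed by the move at }\xi)\,d\mathsf m\,d\pi_s(H).\tag{13}$$

The interchanges are justified by $|Z_s|+|\partial_sZ_s|\le C3^{|H|}$.

If $F$ does not depend on the marks, the right side of (13) vanishes, since $\int w\,d\mathsf m=0$. Hence $\pi_s$ is a probability measure and (11) holds under $\pi_s$. There are at most $n$ cells, so with probability $1-o(1)$ no cell occurs more than $\lceil\log n\rceil$ times. On that event $\|g_H\|_{(p)}\le C\epsilon h^{-p}\log n\le L/2$. By (7), $\theta\in\Theta$, with jump $s\alpha_n$.

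*Step 4: conclusion.* For any event $\mathcal E$, the product rule and (13) give

$$\frac d{ds}\mathbb Q_s(\mathcal E)=\int E_{f_H,g_H,s}\Big[\mathbf 1_{\mathcal E}\sum_\xi S_\xi\Big]d\pi_s(H).$$

By (10), $\sup_s\mathrm{TV}(\mathbb Q_s,\mathbb Q_0)\to0$. Lemma B2(ii), with $m$ arbitrary, shows that (5) equals one for $\epsilon_n=\alpha_n/\log n$ and every $c$. □

## B Lemmas

**Lemma B1** *Under Assumptions 1 and 2 and Poisson sampling, let $Q$ be a level-$j$ box on the treated side. Then $|Z_Q^\top G_Q^{-1}g_Q-\mu_1|\le Ch_j^p$ on $Q$. For every $k\ge0$, $E\hat\Delta_{Q,k}=\Delta_{Q,k}$, and*

$$|\Delta_{Q,k}-\Delta_Q|\le Ch_j^p(k+1)^{2m_0}e^{-\tau k},\qquad E|\hat\Delta_{Q,k}-\Delta_{Q,k}|^2\le\sum_{l=1}^k\Big(\frac{Cl}{nh_j^d}\Big)^l .$$

PROOF: The eigenvalues of $G_Q$ lie in $[a,b]$, and the population fit reproduces polynomials of degree less than $p$. Subtracting a Taylor polynomial of $\mu_1$ gives the first claim. Applying it to $Q$ and $Q'$ gives $|\Delta_Q|\le Ch_j^p$.

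The eigenvalues of $W$ lie in $[-1,1]$. So $\det(I-2zW+z^2I)=\prod_{i=1}^{2m_0}(1-z\omega_i)$ with $|\omega_i|=1$, and $|U_l|\le(l+1)^{2m_0}$. Since $(1+\rho^2)/(2\rho)=(a+b)/(b-a)$, we have $I-2\rho W+\rho^2I=4\rho\Gamma/(b-a)$. The full series in (2) therefore gives $\Delta_Q$, and its tail gives the approximation bound.

By compactness and continuity of roots, $|\omega_i|\le\rho^{-1/2}$ on a complex polydisc of fixed radius about any admissible $\vartheta$. Each coordinate $F$ of $\Delta_{Q,k}$ is bounded there, uniformly in $k$. Cauchy's estimates give $|\nabla^lF(\vartheta)[\zeta_1,\dots,\zeta_l]|\le l!\,C^l\prod_i|\zeta_i|$.

The factorial moment formula for a Poisson process shows that $\hat F$ is unbiased. It is square integrable because $E|\zeta|^2\le Ch_j^{-d}$. Any square integrable Poisson functional has variance $\sum_{l\ge1}\|E\mathsf D^l\hat F\|^2/l!$, where $\mathsf D^l$ is the $l$-fold difference from adding points and the norm is that of $L^2$ of the $l$-fold intensity (Last and Penrose 2011, Theorem 1.1). Here $E\mathsf D^l\hat F=n_1^{-l}\nabla^lF(\vartheta)[\zeta_1,\dots,\zeta_l]$. The variance is thus at most $\sum_{l=1}^kl!\,\{C/(nh_j^d)\}^l$. □

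**Lemma B2** *In the setting of the proof of Theorem 3, suppose $h\to0$. Suppose that under $\pi_s$ we have $a\le f\le b$, $\theta=0$ outside $\mathcal W$, and, with probability $1-o(1)$, $\theta\in\Theta$ and $\alpha(\theta)=s\alpha_n$. If $\sup_s\mathrm{TV}(\mathbb Q_s,\mathbb Q_0)\le\eta+o(1)$, then for all estimators and all integers $m\ge1$:*

*(i) $\liminf_n\sup P(|\check\alpha_n-\alpha|\ge\alpha_n/2)\ge(1-\eta)/2$;*

*(ii) $\liminf_n\sup P(|\check\alpha_n-\alpha|\ge\alpha_n/(2m))\ge1-\eta-1/m$.*

PROOF: Let $p_f\le2bh$ be the integral of $f$ over the strip $\mathcal W\cap\mathcal X$. Extend $f$ to the rest of $\mathcal X$ by the constant $(1-p_f)/(1-2h)$. This gives a density that satisfies Assumption 1 for large $n$.

An i.i.d. sample can be generated from its observations in the strip by adding uniform scores outside it, with $N(0,\sigma^2)$ outcomes, and permuting. This rule does not involve $(f,\theta)$. The count in the strip is Binomial$(n,p_f)$, which is within $p_f$ in TV of Poisson$(np_f)$ (Barbour and Hall 1984). So the i.i.d. mixtures are also within $\eta+o(1)$ of the one at $s=0$.

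Claim (i) is the two-point testing bound for $s=0$ and $s=1$. For (ii), the events $\{|\check\alpha_n-j\alpha_n/m|<\alpha_n/(2m)\}$, $j=1,\dots,m$, are disjoint. One of them has probability at most $1/m$ at $s=0$, and hence at most $1/m+\eta+o(1)$ at $s=j/m$. □

Lemmas B3–B5 assume $1<p<(d-1)/2$, so that $d\ge4$. Put

$$k_*=\lceil d/2\rceil,\qquad\eta_0=\frac2{2d+3},\qquad\eta_1=\frac{\eta_0}d,\qquad C_1=d-1+\frac1{\eta_1}.$$

Let $Q$ be a cube and $\mathbf x=(x_1,\dots,x_k)\in Q^k$. Following the idea of representation cost in Aronow and Lopatto (2026), say that $F(\mathbf x;z)$ has *cost* at most $N$ if

$$F(\mathbf x;z)=\int V(z)\prod_{i=1}^k\psi_i(x_i)\,d\mu,\qquad\|\mu\|\le N.\tag{14}$$

Here $\mu$ is a signed measure on a measurable family of real functions with $|\psi_i|\le1$ and $\|V\|_{(p)}\le1$.

Cost is subadditive. Multiplying $F$ by a real function $\int e^{\mathrm i\langle\omega,\mathbf x\rangle}d\mu'(\omega)$ multiplies its cost by at most $2^{k+1}\|\mu'\|$, as one sees by separating real and imaginary parts. So for bounded $k$, a fixed Schwartz function of a linear image of $\mathbf x$ multiplies cost by a constant that does not depend on the linear map.

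A *$(k,B,A)$-scheme* on $Q$ is a family of at most $A$ functions $F$, each with a number $N_F\in[1,B]$, such that:

- (S1) $F$ has cost at most $AN_F$.
- (S2) $\int_{Q^k}\sup_zF^2\,d\mathbf x\le AB^{1-d}(B/N_F)^{C_1}$.
- (S3) For each $i$, the error $|D(x_i)-\sum_FF(\mathbf x;x_i)|$ is at most one almost everywhere, and its integral over $Q^k$ is at most $AB^{-(d+1)}$.

**Lemma B3** *Let $D$ be the indicator of any half-space $\{x^{(d)}\ge s_0\}$. For $1\le k\le k_*$ and $1\le B\le n$, there is a $(k,B,\Lambda)$-scheme on $[-3,3]^d$. For $k=1$ its error is zero.*

PROOF: Polynomials in $z$ are understood to be multiplied by a fixed smooth cutoff equal to one on the cube. If all points lie on one side, use the constant value of $D$ times the indicator of that event, with $N_F=1$. This also settles $k=1$.

Choose a smooth even $\chi\ge0$, compactly supported away from zero, with $\sum_e\chi(x/e)=1$ for $0<|x|\le6\sqrt d$, where $e$ runs over $1,\frac12,\frac14,\dots$. A *type* specifies sides $D_i$, not all equal, and a scale $e_{ij}$ for each pair. Its weight is

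$$w(\mathbf x)=\prod_i\mathbf 1\{D(x_i)=D_i\}\prod_{i<j}\chi\big((x_i-x_j)/e_{ij}\big).$$

The weights sum to one at almost every configuration with points on both sides. Discard the types with some $e_{ij}<B^{-2}$, which occupy volume at most $CB^{-2d}$. At most $\Lambda$ types remain.

For each remaining type we define one function $F$. It is an exact interpolant of the $D_i$, multiplied by a weight between $0$ and $w$. The error in (S3) is then at most the total weight lost.

Fix a type. Choose a spanning tree on $\{1,\dots,k\}$ that maximizes $\Pi=\prod e_{ij}^{-1}$, the product being over its edges. Let $e_*$ be the smallest scale among tree edges that join opposite sides, and put $X=\Pi e_*\ge1$. Let $m=k-1$, and let $\mathsf A$ be the $m\times d$ matrix with rows $(x_i-x_j)/e_{ij}$ over the tree edges.

Where $w>0$, the matrix $\mathsf A$ is bounded, and an endpoint of the $e_*$ edge is within $Ce_*$ of the hyperplane. Change variables to that endpoint and $\mathsf A$. For any $\Psi\ge0$ this gives

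$$\int w\,\Psi(\mathsf A)\,d\mathbf x\le C\,\Pi^{-d}e_*\,\mathbb E\Psi(\mathsf A),\tag{15}$$

where $\mathbb E$ treats the entries of $\mathsf A$ as independent standard normal variables.

*Case 1: $\Pi X^{\eta_1}\le B$.* Take $N_F=\Pi$ and

$$F=w\sum_iD_i\prod_{j\ne i}\frac{\langle z-x_j,x_i-x_j\rangle}{|x_i-x_j|^2}.$$

No weight is lost. Each vector $\chi((x_i-x_j)/e_{ij})(x_i-x_j)/|x_i-x_j|^2$ is $e_{ij}^{-1}$ times a fixed Schwartz function of $(x_i-x_j)/e_{ij}$. The edges at $i$ form a spanning tree, so $\prod_{j\ne i}e_{ij}^{-1}\le\Pi$, and the cost is at most $C\Pi$. By (15), $\int\sup_zF^2\le C\Pi^{1-d}X$. This gives (S2), because $X\le(B/\Pi)^{1/\eta_1}$.

*Case 2: $\Pi>BX^{-\eta_1}$.* Let $\mathsf b$ have entries $(D_i-D_j)/e_{ij}$ over the tree edges, so that $|\mathsf b|\le C/e_*$. Put $\mathsf S=\mathsf A\mathsf A^\top$. When $\mathsf S$ is invertible, the affine function

$$P(z)=D_1+\langle z-x_1,\mathsf A^\top\mathsf S^{-1}\mathsf b\rangle$$

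interpolates the $D_i$.

For $U\in\mathbb R^{m\times2}$, let $\Phi(U)=\det(I+UU^\top)^{1/2}$. Put $\gamma=(2d+3)/4$, so that $\gamma>m+1$ and $d+2=\gamma(2+\eta_0)$. If $U$ has columns $v$ and $v'$, then

$$\Phi^2=(1+|v|^2)\{1+v'^\top(I+vv^\top)^{-1}v'\}.$$

Integrating first over $v'$ gives $\int\Phi^{-\gamma}dU=C\int(1+|v|^2)^{(1-\gamma)/2}dv<\infty$. Hence $\Omega=\{\Phi^\gamma\le Be_*\}$ satisfies

$$|\Omega|\le CBe_*,\qquad\int_{\Omega^c}\Phi^{-(d+2)}dU\le C(Be_*)^{-1-\eta_0}.$$

Take $N_F=B$ and

$$F=w\,\varpi(\mathsf A)\,P,\qquad\varpi(\mathsf A)=(2\pi)^{-m}\det\mathsf S\int_\Omega e^{-\mathrm{tr}(U^\top\mathsf SU)/2}dU .$$

If $\Omega$ were the whole space, $\varpi$ would equal one for invertible $\mathsf S$. So $0\le\varpi\le1$.

For (S1), $(\det\mathsf S)P$ is a polynomial in $(\mathsf A,x_1,z)$ with coefficients $O(1/e_*)$. Thus $w(\det\mathsf S)P$ has cost $O(1/e_*)$. For each $U$, the exponential is a Gaussian function of the linear image $\mathsf A^\top U$ of $\mathbf x$. The cost of $F$ is therefore at most $C|\Omega|/e_*\le CB$.

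For (S2), the inverse Wishart mean gives $\mathbb E\,\mathrm{tr}\,\mathsf S^{-1}=m/(d-m-1)<\infty$. By (15),

$$\int\sup_zF^2\le C\Pi^{-d}e_*^{-1}=C\Pi^{1-d}X^{-1}\le CB^{1-d}X^{(d-1)\eta_1-1}\le CB^{1-d}.$$

For (S3), the exponential changes the covariance of each column of $\mathsf A$ to $(I+UU^\top)^{-1}$. It follows that $\mathbb E[\det\mathsf S\,e^{-\mathrm{tr}(U^\top\mathsf SU)/2}]=C\Phi(U)^{-(d+2)}$. By (15), the lost weight satisfies

$$\int w(1-\varpi)\le C\Pi^{-d}e_*(Be_*)^{-1-\eta_0}=CB^{-1-\eta_0}\Pi^{-(d-\eta_0)}X^{-\eta_0}\le CB^{-(d+1)}.$$

The last step uses $\Pi>BX^{-\eta_1}$ and $\eta_1(d-\eta_0)\le\eta_0$. □

**Lemma B4** *There is $\ell=(\log n)^C$ such that, for all $k\ge1$ and $0<B\le n$, there is a $(k,B,\ell^k)$-scheme on $Q_0=[-1,1]^d$ for $D=\mathbf 1\{x^{(d)}\ge0\}$. For $k=1$ and $B\ge1$ its error is zero.*

PROOF: If $B<1$, use the empty family. If $k\le k_*$, use Lemma B3. Otherwise we subdivide until few points remain.

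For $\xi\in2^{-l}\mathbb Z^d$, put $\phi_{l,\xi}=\phi(2^l(\cdot-\xi))$ and $R_{l,\xi}=\xi+2^{-l}[-3,3]^d$. Call a cube *crowded* if it meets the hyperplane $x^{(d)}=0$ and holds more than $k_*$ points. Let

$$\Upsilon_l=\sum_\xi\phi_{l,\xi}\mathbf 1\{R_{l,\xi}\text{ crowded}\}.$$

If $\phi_{l-1,\xi'}\phi_{l,\xi}\not\equiv0$, then $R_{l,\xi}\subset R_{l-1,\xi'}$. So $\Upsilon_l(z)>0$ implies $\Upsilon_{l-1}(z)=1$. Also $\Upsilon_0=1$ on $Q_0$. Put $B_l=B2^{-lp}$, and let $l_*$ be the last level with $B_l\ge1$. On $Q_0$,

$$1=\sum_{l=1}^{l_*}\Upsilon_{l-1}(1-\Upsilon_l)+\Upsilon_{l_*}.\tag{16}$$

Write $R'=R_{l-1,\xi'}$ and $R=R_{l,\xi}$. The $l$th summand is the sum over pairs $(\xi',\xi)$ of

$$\phi_{l-1,\xi'}\phi_{l,\xi}\,\mathbf 1\{R'\text{ crowded},\ R\text{ not crowded}\}.\tag{17}$$

At most $C2^{l(d-1)}$ pairs matter on $Q_0$. Divide them into boundedly many groups, so that within a group the pairs are translates along the hyperplane and the cubes $R'$ are disjoint.

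If $R$ misses the hyperplane, multiply (17) by the constant value of $D$ on $R$, and put $N'=1$. If $R$ meets it and holds exactly $j$ points, $1\le j\le k_*$, multiply (17) by a member of the $(j,B_l,\Lambda)$-scheme of Lemma B3. That member is rescaled to $R$ and applied to those $j$ points, and $N'$ is its number. Sum these products over a group. This defines one function $F$ for each level, group, $j$ and member, so there are at most $\Lambda$ functions. Set $N_F=2^{lp}N'$, so that $B/N_F=B_l/N'$.

*(S2) and (S3).* For a given pair, split the integral into $3^k$ parts according to whether each point lies in $R$, in $R'\setminus R$, or outside $R'$. At least $k_*+1$ points lie in $R'$. Rescaling and summing over pairs multiplies the bounds of Lemma B3 by at most

$$C^k2^{-ld(k_*+1)}2^{l(d-1)}=C^k2^{-l(dk_*+1)}\le C^k2^{-lp(d+1)},$$

since $p(d+1)<(d^2-1)/2$. This factor converts $B_l^{1-d}$ and $B_l^{-(d+1)}$ into at most $C^kB^{1-d}$ and $C^kB^{-(d+1)}$. The same count gives $\int\Upsilon_{l_*}(x_i)\,d\mathbf x\le C^kB^{-(d+1)}$. By (16), the error at $x_i$ is at most $\Upsilon_{l_*}(x_i)$ plus the local errors weighted by (17). This proves (S2) and (S3).

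*(S1).* Use the same $3^k$ cases and expand each factor $1-\mathbf 1_{R'}$. The term for one pair then has a representation (14) of mass at most $C^k\Lambda N_F$. In it, $V$ is supported in $R'$, and each $\psi_i$ is either identically one or supported in $R'$. Let $T$ be the set of indices of the second kind.

The other terms in the group are translates by vectors $o$. With independent random signs $\varsigma_{o,i}$,

$$\sum_oV(z-o)\prod_{i\in T}\psi_i(x_i-o)=E\Big[\Big\{\sum_oV(z-o)\prod_{i\in T}\varsigma_{o,i}\Big\}\prod_{i\in T}\Big\{\sum_o\varsigma_{o,i}\psi_i(x_i-o)\Big\}\Big].$$

The supports are disjoint, so the first brace has norm at most two and the others are bounded by one. Summing over the group therefore at most doubles the cost bound. □

**Lemma B5** *There is $c_0\in(0,1]$ with the following property. Let $n^c\le B\le n$, $t\asymp\sqrt{\log n}$ and $\lambda=c_0e^{-t}$. For large $n$ there is a signed measure $\nu$ on triples $(v,\psi,V)$, with $v$ a number, $\|V\|_{(p)}\le1$ and $\|\nu\|\le CB^{1+2\tau/t}$, such that for every measurable $f:Q_0\to[a,b]$:*

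*(i) $f'=v+f\psi$ takes values in $[a,b]$;*

*(ii) if $\mathbf x$ is a Poisson process on $Q_0$ with intensity $\lambda f$, and $M_{\mathbf x}=\int V\prod_i(f'/f)(x_i)\,d\nu$, then*

$$E\sum_i\{D(x_i)-M_{\mathbf x}(x_i)\}^2\le\Lambda\lambda^2B^{-(d+1)}.$$

PROOF: Put $\bar K=\lceil\log n\rceil$ and $\eta=(b-a)/(4\bar K)$. We use two classical inequalities for a polynomial $P$ of degree at most $K$ (DeVore and Lorentz 1993). Chebyshev's extremal inequality gives, for $0<a'<b'$,

$$|P(0)|\le\Big(\frac{\sqrt{b'}+\sqrt{a'}}{\sqrt{b'}-\sqrt{a'}}\Big)^K\max_{[a',b']}|P|.$$

Bernstein's inequality gives $|P'(0)|\le(K/s_0)\max_{[-s_0,s_0]}|P|$. By the Hahn–Banach and Riesz theorems, the following signed measures exist:

- For $K\le\bar K$, a measure $\mathfrak e_K$ on $[a+\eta,b-\eta]$ with $\int v^ld\mathfrak e_K=\mathbf 1\{l=0\}$ for $0\le l\le K$, and $\|\mathfrak e_K\|\le e^{(\tau+C\eta)K}\le Ce^{\tau K}$.
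- A measure $\mathfrak d$ on $\{|s|\le\eta/(b\bar K)\}$ with $\int s^ld\mathfrak d=\mathbf 1\{l=1\}$ for $0\le l\le\bar K$, and $\|\mathfrak d\|\le C\bar K^3$.

Enlarge $\ell$ so that $\|\mathfrak d\|\le\ell$. For $1\le k\le\bar K$, take the scheme of Lemma B4 with $B_k=B(2\ell^3)^{-k}$ in place of $B$. For each member $F$, with representing measure $\mu$, put

$$K=\Big\lceil\frac{2\log B+C_1\log(B_k/N_F)}t\Big\rceil\le\bar K,\qquad\nu_F=\frac1{k!}\,\mu\otimes\mathfrak e_K\otimes\mathfrak d^{\otimes k},\qquad\psi=\sum_{i=1}^ks_i\psi_i .$$

Let $\nu$ be the sum of the $\nu_F$ over all $k$ and $F$. Since $|f\psi|\le\eta$, (i) holds.

For large $n$ we have $C_1\tau/t\le1$, so $N_Fe^{\tau K}\le CB_kB^{2\tau/t}$. Therefore

$$\|\nu\|\le C\sum_k\ell^{3k}B_kB^{2\tau/t}\le CB^{1+2\tau/t}.$$

Suppose $\mathbf x$ has $j\le\bar K$ points. Integration against $\mathfrak d^{\otimes k}$ extracts the coefficient of $s_1\cdots s_k$ in $\prod_i\{v/f(x_i)+\psi(x_i)\}$. So $\nu_F$ contributes nothing to $M_{\mathbf x}$ if $j<k$. Otherwise it contributes

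$$\frac1{k!}\Big(\int v^{j-k}d\mathfrak e_K\Big)\sum_{i_1,\dots,i_k\text{ distinct}}\frac{F(x_{i_1},\dots,x_{i_k};\cdot)}{\prod_{i\notin\{i_1,\dots,i_k\}}f(x_i)}.\tag{18}$$

For $j=k$ this is the symmetrization of $F$, and for $k<j\le k+K$ it is zero. On $j$-point configurations, the Poisson law has density at most $(b\lambda)^j/j!$. We bound three sources of error in the norm $(E\sum_i|\cdot|^2)^{1/2}$, using that $e^t$ exceeds every power of $\log n$.

*Terms with $j=k$.* These approximate $D(x_i)$, with no error when $k=1$. By (S3), the squared norm of the error is at most

$$\sum_{k\ge2}(b\lambda)^k\ell^kB_k^{-(d+1)}\le\Lambda\lambda^2B^{-(d+1)}.$$

*Terms with $k+K<j\le\bar K$.* Here $\|\mathfrak e_K\|\le C^j$ and $\binom jk\le2^j$. The squared norm of (18) is therefore at most $\sum_{j>k+K}(C\lambda)^j\int\sup_zF^2$. Choose $c_0\le1/C$. By (S2) and the choice of $K$, this is at most

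$$2e^{-t(k+1)}\ell^kB_k^{1-d}B^{-2}\le\Lambda^ke^{-t(k+1)}B^{-(d+1)}.$$

Summing square roots over at most $\ell^k$ members and over $k\ge1$ gives at most $\Lambda e^{-t}B^{-(d+1)/2}$.

*Configurations with $j>\bar K$.* Here $|M_{\mathbf x}|\le\|\nu\|(b/a)^j$. The squared norm is at most $C(1+\|\nu\|)^2e^{-t\bar K}$, after reducing $c_0$ if necessary. This is smaller than every power of $1/n$. □

The last lemma is a standard fact about polymer partition functions (Kotecký and Preiss 1986). We include the inductive proof, which follows Dobrushin (1996).

**Lemma B6** *For each $m\ge2$ there is $\epsilon_m>0$ with the following property. Let $\mathsf w$ be a real function on the vertex subsets of a finite graph of degree at most $m$. Suppose that $\mathsf w(\emptyset)=1$, that $\mathsf w(A)$ is the product of its values on the connected components of $A$, and that $|\mathsf w(A)|\le\epsilon_m^{|A|}$. Then $\sum_A\mathsf w(A)>0$.*

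PROOF: Put $Z(T)=\sum_{A\subset T}\mathsf w(A)$. We show by induction on $|T|$ that $|Z(T)/Z(T\setminus l)-1|\le1/2$ for every $l\in T$. Let $\bar A$ denote $A$ together with its neighbors. Separating the component that contains $l$ gives

$$Z(T)-Z(T\setminus l)=\sum_{A\subset T\text{ connected},\ l\in A}\mathsf w(A)\,Z(T\setminus\bar A).$$

By induction, $0<Z(T\setminus\bar A)\le2^{(m+1)|A|}Z(T\setminus l)$. At most $m^{2j}$ connected sets of size $j$ contain $l$, since each is traced by a walk around a spanning tree. It suffices to choose $\epsilon_m$ with $\sum_{j\ge1}(\epsilon_mm^22^{m+1})^j\le1/2$. □
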